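# The Minimax Price of Pure Client-Level Privacy in Federated Linear Bandits with a Hard Shared Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated linear bandits with knapsacks, $M$ clients play a common static set of $d$-dimensional arms for $T$ slots and share one budget $B$. We study protocols that never overspend and give each client's whole history pure $\varepsilon$-differential privacy, with $\varepsilon\le1$. For $d\ge2$, $T\ge d^2$ and $B\le MT/2$, we determine the minimax regret over worst-case arm sets in three trust models. The bounds match up to logarithmic factors, outside polylogarithmic windows around two thresholds. First, collaboration gives no worst-case gain until there are about $d/\varepsilon^2$ clients, or $d/\varepsilon$ with a trusted server. The cost of learning then falls by a factor of about $\sqrt d$. Second, if the server is untrusted, or is trusted but coordinates only in public, enforcing the budget wastes order $\min\{B,M\sqrt T\}$ of it, as fixed equal shares would. Third, a trusted server with one secret bit per client avoids this waste under joint privacy, once $B/M$ exceeds $\sqrt T/\varepsilon$ by a polylogarithmic factor. No jointly private protocol avoids it when $B/M\le\sqrt T/\varepsilon$.**

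***Index Terms*—federated bandits, bandits with knapsacks, differential privacy, minimax regret**

## I. Introduction

An advertiser who runs one campaign on many phones needs to learn which advertisement works and to stop before the money runs out. Both tasks depend on what individual users do. Xu, Zheng, Zheng and Wu [1] model this situation as federated bandits with knapsacks (FBwK). They state a regret bound of $\tilde O((1+\mathrm{OPT}/B)\,d\sqrt{MT})$ and list privacy among their three goals. Their protocol uploads estimates in place of raw data, which gives no formal guarantee. They set differential privacy aside, partly because of its effect on performance. We ask how large that effect has to be.

The first difficulty is that a mobile client is one person, so her entire history needs protection. However long she plays, she can reveal only a bounded amount of information, while the unknown parameters have dimension $d$.

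The second difficulty is the hard budget. In [1], play ends when total consumption reaches $B$. This rule reads the private costs exactly. Adding noise to it is not enough: bounded noise breaks pure privacy, and unbounded noise sometimes overspends.

The third difficulty is that the data are collected adaptively. Private lower bounds usually compare two product distributions over datasets. Here a client's observations depend on her own history and on messages that the other clients may never see.

Our contributions are as follows. They concern common static arms, one resource and pure client-level privacy with $\varepsilon\le1$.

- **Minimax regret.** For $d\ge 2$, $T\ge d^2$ and $B\le MT/2$, we express the worst-case regret through a learning term and an enforcement term (Theorem 1). Both are tight up to logarithms in the local, broadcast and joint models, outside two polylogarithmic windows.
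- **A private rule that never overspends.** The server secretly excludes each client with a tiny probability. When the budget per client is large enough, this lets it force a halt while preserving pure joint privacy. The reserve drops from order $M\sqrt T$ to $\tilde O(\sqrt{MT}+\sqrt T/\varepsilon+M)$. We prove that both the secrecy and a condition on the budget are needed.
- **Lower bounds for fully interactive protocols.** We represent a client's influence on the others by a single-client test. This gives the sharp dependence on $d$ and $\varepsilon$, up to logarithms, with no limit on the number of rounds.

## II. Related Work

**Bandits with Knapsacks.** The model is due to Badanidiyuru *et al.* [2], and its linear contextual version to Agrawal and Devanur [4]. We borrow the budget margin from [1], [3] and elimination over mixed policies from [2], [5]. We explore with volumetric spanners [23], using the exchange argument of [24].

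**Private Federated Bandits.** The guarantees in [6], [7] protect single records and involve no budget. Solanki *et al.* [9] study private federated combinatorial bandits with constraints, and [10] studies joint privacy for a single multi-armed learner. The closest work on learning is by Huang *et al.* [8]. For linear contextual bandits without budgets, they give a user-level algorithm with a trusted server, under conditions on the context distribution. They also give lower bounds for an untrusted server. For static arms, we obtain matching bounds in both cases without such conditions.

Our estimator follows the localize-and-clip method of user-level mean estimation [16], [17], and [17] finds a related phase transition in estimation. Our divergence bounds are adaptive counterparts of those in [18], [19]. The backward induction behind them is similar to the coupling of random systems in [20].

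**Private Allocation.** Joint privacy was introduced in [11], and our broadcast model is the billboard model of [12]. Private packing and online allocation, without bandit learning, are studied in [12]–[14]. Billboard and joint privacy are separated for multitask learning in [15]. Our halting rule starts from the above-threshold mechanism [21] with Gumbel noise [22]. We know of no earlier use of secret exclusion to make such a rule both purely private and always feasible.

## III. Preliminaries

Each of $M$ clients pulls one arm in each of $T$ slots. Write $N=MT$, $b=B/N$ and $\Lambda=10\log(2dN/\varepsilon)$. Throughout, $d\ge2$ and $0<\varepsilon\le1$. The letters $c,C$ denote positive absolute constants, which we do not optimize. A tilde hides powers of $\Lambda$.

**Linear Rewards and Costs.** The arms form a known finite set with contexts $x(a)\in\mathbb R^d$. A pull returns a reward and a cost, both in $[-1,1]$. In an *instance*, outcomes are independent given the arms, with means $\langle\theta,x(a)\rangle$ and $\langle\beta,x(a)\rangle$ for unknown $\theta,\beta$. A null arm has context $0$ and outcome $(0,0)$. As in [1], noise can make a cost negative. For $B=N/2$, our lower bounds use only costs in $\{0,1\}$.

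**Data and Budget.** A client's *data* is the function that maps each sequence of her own arms to her latest outcome. A table indexed by slot and arm is a special case. A protocol is *feasible* if, for all data and with probability one, the total cost after every slot is at most $B$.

**Communication and Privacy.** A random object $O$ is *private for client $m$* if changing her data arbitrarily changes every probability $\Pr(O\in\cdot)$ by a factor of at most $e^\varepsilon$. Communication takes no time. We consider three models.

- *Local.* The server sees only messages, and every party may use private coins. The transcript of all messages, taken from a countable set, is private for every client.
- *Broadcast.* A trusted server sees all outcomes and publishes messages, which may include random numbers. A client's arm is determined by these messages and her own past outcomes. The published transcript is private for every client.
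- *Joint.* A trusted server sees all outcomes and may instruct clients in secret. For every $m$, the collection of arms pulled by the other clients is private for $m$.

Local and broadcast protocols are jointly private, because given the transcript, the other clients' arms do not depend on the data of $m$.

## IV. Minimax Regret of Private FBwK

### A. The Benchmark

Let $\mathcal C$ be the convex hull of the contexts. To *play* $z\in\mathcal C$ is to draw an arm with mean context $z$. Put $r(z)=\langle\theta,z\rangle$, $c(z)=\langle\beta,z\rangle$ and

$$v(b)=\max\{r(z):z\in\mathcal C,\ c(z)\le b\},\qquad \mathrm{OPT}=Nv(b).$$

This is the benchmark OPT-FED of [1]. It bounds the expected reward of any feasible protocol, since that protocol's expected average context has cost at most $b$. Regret is OPT minus the expected total reward.

For a given arm set, take the smallest worst-case regret of a feasible private protocol over instances with $\mathrm{OPT}\le\zeta B$. Let $\mathrm{Reg}^*$ be the supremum of this quantity over arm sets in $\mathbb R^d$.

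### B. The Main Result

**Theorem 1.** *Let $T\ge d^2$, $0<B\le N/2$ and $1\le\zeta\le N/B$. Whenever the tables below specify $L$ and $G$,*

$$\mathrm{Reg}^*=\tilde\Theta\big(\zeta\min\{B,\ L+G\}\big).$$

| Model | Condition | Learning term $L$ |
|---|---|---|
| Local | $M\varepsilon^2\le cd$ | $Md\sqrt T$ |
| Local | $M\varepsilon^2\ge Cd\Lambda^3$ | $d\sqrt{MT}/\varepsilon$ |
| Broadcast, joint | $M\varepsilon\le cd$ | $Md\sqrt T$ |
| Broadcast, joint | $M\varepsilon\ge Cd\Lambda^3$ | $d\sqrt{MT}+d^{3/2}\sqrt T/\varepsilon$ |

| Model | Condition | Enforcement term $G$ |
|---|---|---|
| Local, broadcast | none | $M\sqrt T$ |
| Joint | $B/M\le\sqrt T/\varepsilon$ | $M\sqrt T$ |
| Joint | $B/M\ge C\Lambda^{3/2}\sqrt T/\varepsilon$ | $M$ |

For example, let $\varepsilon$ and $\zeta$ be constant, $B=N/2$, and $T$ at least a large multiple of $d^2+\Lambda^3$. Ignoring logarithms, regret per client is $d\sqrt T$ until $M\approx d$, where it drops to $\sqrt{dT}$. It then decreases as $d\sqrt{T/M}$. In the local and broadcast models it stalls at $\sqrt T$ once $M\approx d^2$. In the joint model it continues down to the non-private rate $d\sqrt{T/M}+1$.

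## V. Design of PrivBwK

PrivBwK combines a learner with a guard. The learner keeps mean spending below a public plan with high probability. The guard enforces the budget for all data and rarely intervenes.

### A. Learning

The learner runs Algorithm 1 in one of two modes.

In *solo mode*, each client runs it alone. In phase $\ell$ she plays each point $z_i$ for $2^\ell$ slots and uses empirical means. Set $h=1$.

In *cooperative mode*, the server runs it and phase $\ell$ lasts $2^\ell$ slots. Let $J=\lceil\log_2T\rceil+1$ and $n=\lfloor M/(4dJ^2)\rfloor$. Set

$$h=\frac{10}{\varepsilon}\sqrt{\frac\Lambda n}\quad\text{(local)},\qquad h=4\sqrt{\frac\Lambda n}+\frac{8\Lambda}{\varepsilon n}\quad\text{(broadcast, joint)}.$$

We use this mode when $M\varepsilon^2\ge Cd\Lambda^3$ or $M\varepsilon\ge Cd\Lambda^3$, respectively. Then $h\le1/2$.

In either mode, put $w_\ell=2h\sqrt{d\Lambda2^{-\ell}}$. Let $e_t=1$ for slots in phase $0$ and $e_t=2w_{\ell-1}$ for slots in phase $\ell\ge1$. Define $L_0=M\sum_{t\le T}e_t$. The guard's reserve $G_0$ is defined in Section V-C.

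**Algorithm 1: Elimination**

1. Set $b'=b-(L_0+G_0)/N$. If $b'<b/2$, pull only the null arm. Otherwise set $\mathcal P_0=\mathcal C$ and repeat steps 2–5 for $\ell=0,1,\dots$ until time runs out.
2. Choose $z_1,\dots,z_{2d}\in\mathcal P_\ell$ to maximize the determinant of $V=\sum_iz_iz_i^\top$ on the span of $\mathcal P_\ell$.
3. Play these points and obtain estimates $\hat r_i,\hat c_i$ of $r(z_i),c(z_i)$. Put $\hat r(z)=\sum_i(z_i^\top V^{-1}z)\hat r_i$, and define $\hat c$ likewise.
4. With $w=w_\ell$, let $\mathcal F=\{z\in\mathcal P_\ell:\hat c(z)\le b'+w\}$, $\hat v=\max_{\mathcal F}\hat r$ and $\kappa=b'/(b'+2w)$.
5. Let $\mathcal P_{\ell+1}=\{z\in\mathcal F:\hat r(z)\ge\kappa(\hat v-w)-w\}$. If this set or $\mathcal F$ is empty, keep $\mathcal P_\ell$.

### B. Estimation from One Bit per Client

In cooperative mode, form disjoint groups of $n$ clients. There is one group for each phase, index $i$, outcome type (reward or cost) and level $k\in\{0,\dots,J-1\}$. During its phase, a group with index $i$ plays $z_i$. All other clients play $z_1$.

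Fix a phase $\ell$, an index and a type. Let $\bar y_m$ be client $m$'s average outcome in that phase. Set $R_*=\sqrt{2\Lambda2^{-\ell}}$, $R_k=\max\{2^{-k},R_*\}$ and $\mu_0=0$. At the end of the phase, the levels are processed in order. For each client at level $k$, let $f_m$ be $(\bar y_m-\mu_k)/(2R_k)$ clipped to $[-1,1]$.

- In the local model, she sends a random sign with mean $\varepsilon f_m/3$. Let $\hat f$ be $3/\varepsilon$ times the average sign.
- A trusted server draws signs with means $f_m$. It publishes their sum plus integer noise whose mass at $j$ is proportional to $e^{-\varepsilon|j|/4}$. Let $\hat f$ be the result divided by $n$.

Set $\mu_{k+1}=\mu_k+2R_k\hat f$. The final estimate is $\mu_J$. A trusted server also publishes the randomness used to draw arms.

### C. Budget Guards

The spending plan is $p_t=\sum_{u\le t}(b'+e_u)$, so $Mp_T=B-G_0$. Let $s_m(t)$ be client $m$'s spending through slot $t$, and put $\Delta=1+\sqrt{2\Lambda T}$.

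**Quota guard.** A client pulls the null arm in slot $t$ whenever $s_m(t-1)+1>p_t+\Delta$. Hence $s_m(t)\le p_t+\Delta$ always. With this guard alone, we set $G_0=M\Delta$.

**Pooled guard.** Define

$$\varepsilon_0=\varepsilon/14,\quad \eta=e^{-\Lambda},\quad H=e^{2\Lambda},\quad Y=2\Lambda\Delta/\varepsilon_0.$$

In the joint model, in cooperative mode and when $B/M\ge2Y$, we add Algorithm 2 to the quota guard. The reserve is then $G_0=\sqrt{2\Lambda N}+3Y+M$.

**Algorithm 2: Pooled guard**

1. Put each client in a secret set $\mathcal S$ independently with probability $\eta$. Tell each client only her own membership. Members always pull the null arm.
2. Before slot $t$, compute
$$X_t=\sum_{m\notin\mathcal S}\max\{s_m(t-1)-p_{t-1},-\Delta\},\qquad \alpha_t=H^{-1-|\mathcal S|}\exp\Big(\frac{\varepsilon_0}{\Delta}\big(X_t-\sqrt{2\Lambda N}\big)\Big).$$
3. If $\alpha_t>H^2$, force a halt. Otherwise halt with probability $\alpha_t/(1+\sum_{u\le t}\alpha_u)$. A halt is public and ends all pulls and messages.

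A forced halt can be triggered by a single client's data. However, a run that lingers near the forcing level is explained far better by her being in $\mathcal S$, and that explanation does not involve her data. Lemma 3 makes this precise.

## VI. Theoretical Analysis

Theorem 1 follows from Theorems 2–4.

### A. Regret Analysis

**Theorem 2.** *In each of the three models, for all $M,T\ge1$ and $B>0$, PrivBwK is feasible and private. Its regret is*

$$O\big((1+\mathrm{OPT}/B)\min\{B,L_0+G_0\}\big).$$

*Here $L_0=\tilde O(Md\sqrt T)$ in solo mode. In cooperative mode, $L_0=\tilde O(M+d\sqrt{MT}/\varepsilon)$ in the local model and $L_0=\tilde O(M+d\sqrt{MT}+d^{3/2}\sqrt T/\varepsilon)$ otherwise.*

We first analyze the learner with the guards switched off.

**Lemma 1.** *With probability $1-O(1/N)$, in every completed phase $\ell$, both $|\hat r-r|$ and $|\hat c-c|$ are at most $w_\ell$ on $\mathcal P_\ell$.*

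*Proof.* We show first that every estimate has error at most $hR_*$. In solo mode this is Hoeffding's inequality.

In cooperative mode, let $\mu$ be the mean being estimated. Each of the following fails with probability $O(e^{-\Lambda})$:

- a given $\bar y_m$ is within $R_*$ of $\mu$;
- a given group's average is within $R_*/\sqrt n$ of $\mu$;
- $\hat f$ is within $(3/\varepsilon)\sqrt{2\Lambda/n}$ of the average of the $f_m$ in the local model, or within $\sqrt{2\Lambda/n}+4\Lambda/(\varepsilon n)$ otherwise.

By a union bound, all hold with probability $1-O(1/N)$. If $|\mu_k-\mu|\le R_k$, no clipping occurs at level $k$, and so $|\mu_{k+1}-\mu|\le hR_k\le R_{k+1}$. Since $R_{J-1}=R_*$, induction gives $|\mu_J-\mu|\le hR_*$.

Next, $\sum_iz_i^\top V^{-1}z_i\le d$, so some $i$ has $z_i^\top V^{-1}z_i\le1/2$. Replacing this $z_i$ by $z\in\mathcal P_\ell$ multiplies the determinant by at least $(1+z^\top V^{-1}z)/2$. Maximality gives $z^\top V^{-1}z\le1$. Thus $u_i=z_i^\top V^{-1}z$ satisfies $\sum_iu_iz_i=z$ and $\sum_iu_i^2\le1$. By Cauchy–Schwarz, the error at $z$ is at most $\sqrt{2d}\,hR_*=w_\ell$. ∎

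**Lemma 2.** *Let $v'=v(b')$. On the event of Lemma 1, every point $z$ played in slot $t$ satisfies*

$$c(z)\le b'+e_t,\qquad r(z)\ge v'-(2+v'/b')e_t.$$

*Proof.* This is immediate in phase $0$. Let $z^*$ attain $v'$, and suppose $z^*\in\mathcal P_\ell$. Then $z^*\in\mathcal F$, so $\hat v\ge v'-w$.

A point $y\in\mathcal F$ attaining $\hat v$ has $c(y)\le b'+2w$. Therefore $\kappa y\in\mathcal C$ has cost at most $b'$, which gives $v'\ge\kappa(\hat v-w)$. It follows that $z^*\in\mathcal P_{\ell+1}$.

Every $z\in\mathcal P_{\ell+1}$ has $c(z)\le b'+2w$ and

$$r(z)\ge\kappa(v'-2w)-2w\ge v'-2w(2+v'/b').\qquad∎$$

*Proof of the regret bound.* If $b'<b/2$, then $L_0+G_0>B/2$ and the regret equals OPT, as required. Assume $b'\ge b/2$.

Let $Z_m(t)$ be $s_m(t)$ minus the sum of the mean costs of the points she has played. By Lemma 6(a), with probability $1-O(1/N)$, we have $|Z_m(t)|\le\Delta-1$ and $\sum_mZ_m(t)\le\sqrt{2\Lambda N}$ for all $m,t$. Lemma 2 gives $s_m(t)\le p_t+Z_m(t)$. On these events the quota guard never acts.

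If also $\mathcal S=\emptyset$, then $X_t\le\sum_mZ_m(t-1)$, so $\alpha_t\le1/H$. The pooled guard therefore acts with additional probability at most $M\eta+T/H=O(1/N)$.

All exceptional events together cost $O(1)$ regret. Mixing with the null arm shows that $v'\ge v(b)b'/b$, and also $v'/b'\le2\,\mathrm{OPT}/B$. Summing Lemma 2 bounds the regret by

$$\frac{\mathrm{OPT}}B(L_0+G_0)+\Big(2+\frac{2\,\mathrm{OPT}}B\Big)L_0+O(1).$$

Finally, geometric sums give $\sum_te_t=O(d\sqrt{\Lambda T})$ in solo mode and $\sum_te_t=O(1+h\sqrt{d\Lambda T})$ in cooperative mode. Substituting $h$ gives the stated values of $L_0$. ∎

If overspending with probability $O(1/N)$ on instances were allowed, this proof would need no guard and only the reserve $\sqrt{2\Lambda N}$. The term $M\sqrt T$ thus comes from the budget being hard.

### B. Feasibility and Privacy

With the quota guard alone, total spending is at most $M(p_T+\Delta)=B$.

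With the pooled guard, slot $t$ is played only if $\alpha_t\le H^2$, that is, $X_t\le\sqrt{2\Lambda N}+(3+|\mathcal S|)Y$. Since $Y\le B/(2M)\le p_T$, total spending after this slot is at most

$$(M-|\mathcal S|)p_T+X_t+M\le Mp_T+\sqrt{2\Lambda N}+3Y+M=B.$$

In solo mode, no message depends on data. In cooperative mode, given the earlier messages, a client's data affects only one learning message. In the local model, its probability changes by a factor of at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. With a trusted server, the sum changes by at most $2$, so the factor is at most $e^{\varepsilon/2}$. The next lemma completes the proof of Theorem 2.

**Lemma 3.** *With the pooled guard, the published transcript together with $\mathcal S\setminus\{m\}$ is private for client $m$.*

*Proof.* Fix the other clients' data, the set $\mathcal S\setminus\{m\}$ and a transcript that halts before slot $k$. Use $k=T+1$ if it never halts. Given these, her data and her membership, the whole run is determined.

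Let $\alpha$ now denote the sequence computed with $m$ omitted from both $X_t$ and $\mathcal S$. It does not depend on her data. If $m\in\mathcal S$, the server uses $\alpha/H$. Otherwise it uses a sequence $\alpha'$ with $e^{-\varepsilon_0}\le\alpha'_t/\alpha_t\le e^{\varepsilon_0}$, because her summand in $X_t$ lies in $[-\Delta,\Delta]$.

Let $f(\cdot)$ be the probability of halting exactly at $k$ under a given sequence. The learning messages contribute a factor that varies by at most $e^{\varepsilon/2}$ over all her data and both memberships. It suffices to show that

$$(1-\eta)f(\alpha')+\eta f(\alpha/H)\tag{1}$$

varies by at most $e^{7\varepsilon_0}$ over the possible $\alpha'$.

Put $\Phi=\sum_{t<k}\alpha_t$. Without forced halts, the survival probabilities telescope, and the probability of halting at $k$ is

$$f_0(\alpha)=\frac1{1+\Phi}\cdot\frac{\alpha_k}{1+\Phi+\alpha_k}.$$

For $k=T+1$, read the last fraction as $1$. Let $A=\max_{t<k}\alpha_t$, with $A=0$ if $k=1$.

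*Case 1: $A\le H$.* Under $\alpha'$, no halt is forced before $k$. A forced halt at $k$ multiplies $f_0(\alpha')$ by at most $1+(1+2TH)/H^2\le e^{\varepsilon_0}$. Also $f_0(\alpha')$ is within a factor $e^{3\varepsilon_0}$ of $f_0(\alpha)$. Hence $f(\alpha')/f_0(\alpha)\in[e^{-3\varepsilon_0},e^{4\varepsilon_0}]$.

*Case 2: $A>2H^2$.* Every $\alpha'$ forces a halt before $k$. So $f(\alpha')=0$ and (1) is constant.

*Case 3: $H<A\le2H^2$.* Here $H<\Phi\le2TH^2$. Put $\psi=\alpha_k/(\Phi+\alpha_k)$, or $\psi=1$ if $k=T+1$.

The sequence $\alpha/H$ forces no halt before $k$. It reaches $k$ with probability at least $H/(2\Phi)$ and then halts with probability at least $\psi/2$.

The sequence $\alpha'$ reaches $k$ with probability at most $2/\Phi$. An unforced halt there has probability at most $4\psi$. A forced halt requires $\alpha_k\ge H^2/2$, in which case $1\le5T\psi$. Consequently,

$$f(\alpha')\le\frac{10T\psi}{\Phi}\le\frac{40T}{H}f(\alpha/H)\le\varepsilon_0\eta f(\alpha/H).$$

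So (1) lies between $\eta f(\alpha/H)$ and $(1+\varepsilon_0)\eta f(\alpha/H)$. ∎

### C. The Cost of Enforcement

**Theorem 3.** *Let $b\le1/2$ and $0<\zeta b\le1$. Consider the known instance with one non-null arm, whose reward is $\zeta b$ and whose cost is $b\pm\frac12$ with equal probability. Every feasible protocol has regret at least:*

*(a) $c\zeta\min\{B,M\}$, even without privacy;*

*(b) $c\zeta\min\{B,M\sqrt T\}$ in the local and broadcast models;*

*(c) $c\zeta\min\{B,M\sqrt T\}$ in the joint model, if $B/M\le\sqrt T/\varepsilon$.*

*Proof.* Here $\mathrm{OPT}=\zeta B$. Give each client a table of $T$ independent costs, with sum $C_m$. Let $\nu_m$ count her null pulls, and put $\nu=\sum_m\mathbb E\nu_m$. The regret is $\zeta b\nu$. Her spending is

$$s_m=C_m-b\nu_m-Z_m,\tag{2}$$

where $Z_m$ now denotes the sum of the centered costs in her skipped slots. A skip is chosen before the cost is seen, so $\mathbb EZ_m=0$ and $\mathbb EZ_m^2=\mathbb E\nu_m/4$. The expected unspent budget is $b\nu$.

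For every real $q$,

$$\Pr\big(|C_m-q|\ge\sqrt T/8\big)\ge1/2.\tag{3}$$

Indeed, the atoms of $C_m$ have unit spacing and mass at most $\min\{1/2,\sqrt{2/(\pi T)}\}$. An open interval of length $\sqrt T/4$ contains at most $\max\{1,\sqrt T/2\}$ of them.

**(a)** Suppose $b\nu\le M/8$, and let $k=\min\{T,\lceil1/(8b)\rceil\}$. Before each of the last $k$ slots, the expected remaining budget is at most $b\nu+bMk\le M(b+\frac14)$. All pulls in a slot may cost $b+\frac12$. Feasibility therefore allows at most $M(b+\frac14)/(b+\frac12)\le3M/4$ non-null pulls in expectation. Hence $b\nu\ge bMk/4\ge\min\{B/4,M/32\}$.

**(b)** We claim that the transcript $\pi$ determines quotas $q_m(\pi)$ such that, almost surely, $s_m\le q_m$ and $\sum_mq_m\le B$.

In the local model, the clients' histories are independent given $\pi$. Let $q_m$ be the largest value of $s_m$ with positive conditional probability. These values occur together with positive probability, so their sum is at most $B$.

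In the broadcast model, $s_m$ is a function of $\pi$ and her table. Let $q_m$ be its maximum over tables. Under pure privacy, the finitely many choices of tables give laws of $\pi$ with the same null sets. So almost every $\pi$ respects the budget for all tables at once. This proves the claim.

If her table is replaced by an independent copy, $\pi$ becomes independent of $C_m$. Privacy and (3) then give $\mathbb E|q_m-C_m|\ge e^{-\varepsilon}\sqrt T/16$. On the other hand, $\sum_m\mathbb E(q_m-s_m)\le b\nu$. Using (2) and Cauchy–Schwarz,

$$\frac{M\sqrt T}{16e}\le2b\nu+\frac12\sqrt{M\nu}.$$

Thus $b\nu\ge cM\sqrt T$ or $\nu\ge cN$.

**(c)** Put $\tau=\min\{T,\sqrt T/b\}$. The hypothesis gives $\varepsilon T\le\tau$. Call a table *heavy* if $C_m\ge bT+\sqrt T/8$. By (3) and symmetry, this has probability at least $1/4$.

Let $\mathcal J$ contain each client independently with a small constant probability $q$, chosen below. Let $O$ consist of $\mathcal J$ and the tables and arms of the clients outside $\mathcal J$. Consider three laws of $\mathcal J$, all tables and all arms:

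- Under $P_0$, the run is the ordinary one and $\mathcal J$ is independent of it.
- Under $P$, the tables of $\mathcal J$ are conditioned to be heavy.
- Under $Q$, we draw $O$ from $P_0$ and the rest from $P(\cdot\mid O)$.

Changing the members of $\mathcal J$ one at a time gives $P_0(O)\le e^{\varepsilon|\mathcal J|}P(O)$. Also $P\le4^{|\mathcal J|}P_0$. Hence $Q$ respects the budget, and

$$\mathrm{KL}(Q\|P)\le\varepsilon qM,\qquad \mathrm{KL}(Q\|P_0)\le3qM.\tag{4}$$

*Under $Q$, the members of $\mathcal J$ skip often.* Let $\nu'=\mathbb E_Q\sum_{m\in\mathcal J}\nu_m$. For every $\lambda>0$, the exponential supermartingale gives

$$\mathbb E_{P_0}\exp\sum_{m\in\mathcal J}\big(\lambda Z_m-\lambda^2\nu_m/8\big)\le1.$$

Applying Lemma 6(b) and optimizing $\lambda$ yields $\mathbb E_Q\sum_{m\in\mathcal J}Z_m\le\sqrt{3qM\nu'/2}$. The clients outside $\mathcal J$ spend $(1-q)(B-b\nu)$ in expectation. Feasibility and (2) now imply

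$$qM\sqrt T/8\le b\nu+b\nu'+\sqrt{3qM\nu'/2}.$$

If $b\nu\ge qM\sqrt T/16$, we are done. Otherwise $\nu'\ge c_1qM\tau$, where $c_1=1/1536$.

*The protocol cannot confine the skips to $\mathcal J$.* Under $P$, given all tables and arms, the memberships are independent and each has probability at most $4q$. Now set $\lambda=2/c_1$ and $q=e^{-\lambda}/8$. Let $U_m=\lambda$ for $m\in\mathcal J$ and $U_m=-1$ otherwise. The conditional mean of $e^{U_m}$ is at most $\frac12+\frac1e<1$. Since $\nu_m/T\in[0,1]$, Jensen's inequality gives

$$\mathbb E_P\exp\sum_mU_m\nu_m/T\le1.$$

Lemma 6(b) and (4) yield $\lambda\nu'-\nu\le\varepsilon qMT\le qM\tau$. Therefore $\nu\ge qM\tau$, that is, $b\nu\ge q\min\{B,M\sqrt T\}$. ∎

### D. The Cost of Learning

**Theorem 4.** *Under the hypotheses of Theorem 1, there is a set of $2^{d-1}$ non-null arms with the following property. Every feasible protocol has regret at least $c\zeta\min\{B,L'\}$ on some instance with $\mathrm{OPT}=\zeta B$, where:*

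*(a) $L'=d\sqrt{MT}$, even without privacy;*

*(b) in the local model, $L'=d\sqrt T\min\{M,\sqrt M/\varepsilon\}$, and $L'=Md\sqrt T$ if $M\varepsilon^2\le cd$;*

*(c) in the joint model, $L'=\sqrt T\min\{Md,\,d^{3/2}/(\varepsilon\Lambda)\}$, and $L'=Md\sqrt T$ if $M\varepsilon\le cd$.*

Let $k=d-1$. The non-null arms are $a\in\{\pm k^{-1/2}\}^k$, with contexts $(1,a)$ and reward $\zeta b$. In inner products we treat the null arm as $a=0$. Fix $s>0$ with $g=s\sqrt k\le1/8$.

For $\phi\in\mathbb R^k$, the environment $K_\phi$ returns costs in $\{b-\frac12,b+\frac12\}$ with mean

$$b+\mathrm{clip}_{[-1/4,\,1/4]}\big(g-\langle a,\phi\rangle\big).$$

For $\phi\in\{\pm s\}^k$, no clipping occurs, and this is a linear instance with $\mathrm{OPT}=\zeta B$. Both outcomes always have probability at least $1/4$. So for one pull, the divergence between $K_\phi$ and $K_{\phi+\xi}$, in either order, is at most $6\langle a,\xi\rangle^2$. The log-likelihood ratio is at most $4|\langle a,\xi\rangle|$ in absolute value.

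For a single-client history $\omega$, let $K(\omega)$ be the product of its outcome probabilities in environment $K$. Data are deterministic environments, and every environment is a mixture of data. With the other clients fixed, the probability of any event has the form

$$F(K)=\sum_\omega w(\omega)K(\omega),\qquad w\ge0.\tag{5}$$

A *test* is a randomized single-client policy that accepts or rejects after at most $T$ pulls.

**Lemma 4.** *Suppose $F$ has the form (5) and $F(D)\le\bar F$ for all data $D$. Then some test satisfies $F(K)=\bar F\Pr_K(\mathrm{accept})$ for all $K$. It pulls only arms that occur in histories with $w>0$.*

*Proof.* Set $W(\omega)=w(\omega)$ on complete histories. On a partial history $\chi$, set $W(\chi)=\sum_a\max_yW(\chi,a,y)$, where $y$ ranges over outcomes. Data may answer each arm sequence separately, so $W(\emptyset)=\max_DF(D)$.

The test starts with probability $W(\emptyset)/\bar F$ and otherwise rejects. At $\chi$, it pulls $a$ with probability $\max_yW(\chi,a,y)/W(\chi)$. On seeing $y$, it continues with probability $W(\chi,a,y)/\max_{y'}W(\chi,a,y')$ and otherwise rejects. It accepts if it survives all $T$ pulls. The product telescopes, so it accepts through $\omega$ with probability $w(\omega)K(\omega)/\bar F$. ∎

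**Lemma 5.** *Fix a client $j$. Let $P_\phi$ be the law of her history when all clients face $K_\phi$. Let $\xi\sim\mathcal N(0,\sigma^2I)$, $u=T\sigma^2$ and $\mathcal D=\mathbb E_\xi\mathrm{KL}(P_\phi\|P_{\phi+\xi})$. Then:*

*(a) $\mathcal D\le6Mu$ for every protocol;*

*(b) $\mathcal D\le6u+C\varepsilon^2M\min\{1,u\}$ for local protocols;*

*(c) $\mathcal D\le6u+C\varepsilon M\min\{1,\Lambda\sqrt u\}+1/64$ for jointly private protocols.*

*Proof.* **(a)** Apply the chain rule to the whole run. Under $\phi$ the arms are independent of $\xi$, so each pull contributes at most $6\sigma^2$.

**(b)** The probability of a transcript factorizes as $F_0^\pi\prod_mF_m^\pi(K_m)$, where $K_m$ is client $m$'s environment and $F_m^\pi$ has the form (5). Fix a possible $\pi$. By privacy, $F_m^\pi$ varies by a factor of at most $e^\varepsilon$.

Lemma 4 gives $F_m^\pi(K)=\bar F(1-\Pr_K(\mathrm{reject}))$ with $\bar F=\max_DF_m^\pi(D)$. The rejection probability also has the form (5), after padding histories with null pulls, and it is at most $\varepsilon$. A second application gives

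$$F_m^\pi(K)=\bar F\big(1-\varepsilon\Pr\nolimits_K(\mathrm{accept})\big)$$

for another test, which does not depend on $\xi$.

Put $\rho_m=F_m^\pi(K_{\phi+\xi})/F_m^\pi(K_\phi)$. Pinsker's inequality for this test gives

$$\mathbb E_\xi(\rho_m-1)^2\le e^2\varepsilon^2\min\{1,3u\}.$$

Under $\phi$, the mean of $\rho_m$ over $\pi$ is $1$, since $\rho_m$ is the likelihood ratio for changing only client $m$. Also $-\log\rho\le1-\rho+2(\rho-1)^2$ for $\rho\ge1/e$.

The divergence for the pair consisting of $\pi$ and the history of $j$ is $\sum_{m\ne j}\mathbb E[-\log\rho_m]$ plus the contribution of her own outcomes. The latter averages to at most $6u$. This proves (b).

**(c)** Write $K=K_\phi$ and $K'=K_{\phi+\xi}$. Let $P'$ be the law of her history when she faces $K$ and the others face $K'$. Then $P_{\phi+\xi}(\omega)=P'(\omega)K'(\omega)/K(\omega)$, so

$$\mathcal D\le6u+\mathbb E_\xi\mathrm{KL}(P_\phi\|P').$$

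Changing one client at a time gives $P_\phi\le e^{\varepsilon M}P'$. This suffices when $\Lambda\sqrt u>1/20$, so assume $\gamma=20\Lambda\sqrt u\le1$.

Fix $\xi$, and call an arm *aligned* if $|\langle a,\xi\rangle|>\sigma\sqrt{2\Lambda}$. Consider a test that pulls no aligned arm. Under $K'$, Lemma 6(a) bounds its log-likelihood ratio by $12\Lambda u+8\Lambda\sqrt u\le\gamma$, except with probability $e^{-\Lambda}$. Hence

$$\Pr\nolimits_{K'}(\mathrm{reject})\le e^\gamma\Pr\nolimits_K(\mathrm{reject})+e^{-\Lambda}.\tag{6}$$

Let $\mathcal E$ be an event determined by the histories of the clients other than $m$, and fix their environments. As functions of the environment of $m$, let

$$F=\Pr(\mathcal E),\qquad U=\Pr(\mathcal E\text{ and }m\text{ pulls no aligned arm}).$$

Joint privacy gives $U(D)\le F(D)\le e^\varepsilon F(K')$ for all data $D$. By L, Lemma 4 applied to $U$ gives $U=e^\varepsilon F(K')\Pr(\mathrm{accept})$ for a test that pulls no aligned arm. We may assume $F(K')>0$, as otherwise $U=0$. Since $U(K')\le F(K')$, the test rejects under $K'$ with probability at least $1-e^{-\varepsilon}$. By (6), it accepts under $K$ with probability at most $e^{-\varepsilon}+\gamma\varepsilon+e^{-\Lambda}$. Therefore

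$$U(K)\le\big(1+3\gamma\varepsilon+3e^{-\Lambda}\big)F(K').\tag{7}$$

Switch the clients $m\ne j$ from $K$ to $K'$ in turn. At each step, apply (7) to the event that $j$ has history $\omega$ and that the clients to be switched after $m$ pull no aligned arm. Let $\vartheta(\omega)$ be the conditional probability under $\phi$, given $\omega$, that some client other than $j$ pulls an aligned arm. We obtain

$$(1-\vartheta(\omega))P_\phi(\omega)\le\exp\big(3M(\gamma\varepsilon+e^{-\Lambda})\big)P'(\omega).$$

Use this bound when $\vartheta\le1/2$, and $P_\phi\le e^{\varepsilon M}P'$ otherwise. In both cases,

$$\log\frac{P_\phi(\omega)}{P'(\omega)}\le3M(\gamma\varepsilon+e^{-\Lambda})+2M\vartheta(\omega).$$

The arms under $\phi$ are independent of $\xi$, so the Gaussian tail bound gives $\mathbb E_{\xi,\omega}\vartheta\le2Ne^{-\Lambda}$. Averaging proves (c), because $7N^2e^{-\Lambda}\le1/64$. ∎

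*Proof of Theorem 4.* Draw $\phi$ uniformly from $\{\pm s\}^k$ and set $\sigma=4s$. We use a standard redundancy bound for mixtures. Let $\bar P$ be the mixture of $P_{\phi'}$ over $\phi'\sim\mathcal N(0,\sigma^2I)$. Compare this joint law of $\phi'$ and the history with $\mathcal N(\phi,\sigma^2I)\otimes P_\phi$. The chain rule and data processing give

$$\mathrm{KL}(P_\phi\|\bar P)\le\frac{\|\phi\|^2}{2\sigma^2}+\mathcal D=\frac k{32}+\mathcal D.$$

Suppose $\mathcal D\le k/16$ for all $\phi$ and $j$. Then each client's history has mutual information at most $k/8$ with $\phi$. By Lemma 6(c), her average arm $\bar a$ satisfies $\mathbb E\langle\bar a,\phi\rangle\le g/2$.

If $N'$ is the expected number of non-null pulls, feasibility gives $(b+g)N'-Ng/2\le bN$. The average regret is therefore

$$\zeta b(N-N')\ge\frac{\zeta Bg}{2(b+g)}\ge\frac\zeta4\min\{B,Ng\},\qquad Ng=\frac M4\sqrt{kuT}.$$

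By Lemma 5, each choice below ensures $\mathcal D\le k/16$ for a small enough $c$:

- for every protocol, $u=ck/M$;
- for local protocols, $u=ck/(1+\varepsilon^2M)$, or $u=ck$ if $M\varepsilon^2\le cd$;
- for joint protocols, $u=c\min\{k,(k/(\varepsilon M\Lambda))^2\}$, or $u=ck$ if $M\varepsilon\le cd$.

In every case $u\le ck$, so $T\ge d^2$ guarantees $g\le1/8$. Substituting these values proves the theorem. ∎

*Proof of Theorem 1.* Theorem 2 gives the upper bounds. The quota guard has $G_0=\tilde O(M\sqrt T)$, which $L$ absorbs in solo mode. The pooled guard has $G_0=M+\tilde O(\sqrt{MT}+\sqrt T/\varepsilon)=M+\tilde O(L)$, and its condition $B/M\ge2Y$ holds in the last row of the second table.

Theorems 3 and 4 give lower bounds of order $\zeta\min\{B,G\}$ and, up to logarithms, $\zeta\min\{B,L\}$. The joint lower bounds also apply to broadcast protocols. Taking the larger of the two completes the proof. ∎

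## VII. Conclusion

Under pure client-level privacy, learning and budget enforcement have separate costs in FBwK. Worst-case learning benefits from collaboration only above a population threshold, and one bit per client then suffices. For enforcement, fixed equal shares are optimal up to logarithms in the local and broadcast models. In the joint model, secret exclusion lets the clients pool their budget once each share is large enough.

Our bounds do not match inside the two polylogarithmic windows of Theorem 1, and the learning lower bounds use exponentially many arms. We make no claim about running time. Approximate privacy, client-specific contexts and multiple resources remain open.

## Appendix

We use the following standard facts; see [25], and [26] for part (c).

**Lemma 6.**

*(a) Let $Z_t$ be a martingale with $Z_0=0$ and $n$ increments, each lying conditionally in an interval of length $2a$. Then $\Pr(\max_tZ_t\ge a\sqrt{2n\Lambda})\le e^{-\Lambda}$.*

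*(b) For laws $P,Q$ and a bounded function $f$, $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.*

*(c) If $\phi$ is uniform on $\{\pm s\}^k$ and $\bar a$ is a random vector with $\|\bar a\|\le1$, then $\mathbb E\langle\bar a,\phi\rangle\le s\sqrt{2I(\phi;\bar a)}$.*

## References

[1] A. Xu, Z. Zheng, W. Zheng, and F. Wu, "Budget-constrained federated bandits for mobile applications."

[2] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," in *FOCS*, 2013.

[3] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *EC*, 2014.

[4] S. Agrawal and N. R. Devanur, "Linear contextual bandits with knapsacks," in *NeurIPS*, 2016.

[5] A. Badanidiyuru, J. Langford, and A. Slivkins, "Resourceful contextual bandits," in *COLT*, 2014.

[6] A. Dubey and A. Pentland, "Differentially-private federated linear bandits," in *NeurIPS*, 2020.

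[7] X. Zhou and S. R. Chowdhury, "On differentially private federated linear contextual bandits," arXiv:2302.13945.

[8] R. Huang, H. Zhang, L. Melis, M. Shen, M. Hajzinia, and J. Yang, "Federated linear contextual bandits with user-level differential privacy," in *ICML*, 2023.

[9] S. Solanki, S. Kanaparthy, S. Damle, and S. Gujar, "Differentially private federated combinatorial bandits with constraints," arXiv:2206.13192.

[10] "The price of joint differential privacy in bandits," arXiv:2612.44592.

[11] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *ITCS*, 2014.

[12] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," in *STOC*, 2014.

[13] Z. Huang and X. Zhu, "Near optimal jointly private packing algorithms via dual multiplicative weight update," in *SODA*, 2018.

[14] J. Yang, X. Zhou, M. Mushsharat, and S. Ren, "Online allocation with differential privacy," arXiv:2611.17554.

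[15] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, and J. Ullman, "Privacy in metalearning and multitask learning: Modeling and separations," preprint, 2024.

[16] D. Levy *et al.*, "Learning with user-level privacy," in *NeurIPS*, 2021.

[17] A. Kent, T. B. Berrett, and Y. Yu, "Rate optimality and phase transition for user-level local differential privacy," preprint, 2024.

[18] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and statistical minimax rates," in *FOCS*, 2013.

[19] V. Karwa and S. Vadhan, "Finite sample differentially private confidence intervals," in *ITCS*, 2018.

[20] D. Lanzenberger and U. Maurer, "Coupling of random systems," in *TCC*, 2020.

[21] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[22] A. Chaturvedi, H. L. Nguyen, and T. Nguyen, "Streaming submodular maximization with differential privacy," in *ICML*, 2023.

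[23] E. Hazan and Z. Karnin, "Volumetric spanners: An efficient exploration basis for learning," *JMLR*, vol. 17, 2016.

[24] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," in *NeurIPS*, 2023.

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[26] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *NeurIPS*, 2017.
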